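# The Heavy-Traffic Delay of Queue Proportional Scheduling on Convex Rate Regions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Queue Proportional Scheduling (QPS) serves the users of a broadcast channel at mean rates proportional to their queue lengths. It is throughput-optimal and minimizes the fluid draining time. We determine its steady-state backlog at load $1-\epsilon$ as $\epsilon\to0$. We assume bounded i.i.d. arrivals with nondegenerate covariance, and convergence of the service covariance, which is automatic at extreme points of the rate region. The region need not be smooth or polyhedral. A single explicit distribution, built from a Gaussian average of the draining time, covers every boundary shape. It gives an exponential law on flat faces and a Gamma law at twice differentiable points, both on the scale $1/\epsilon$. At a corner the backlog concentrates on the scale $1/\epsilon^2$, with a constant given by a Gaussian width, whereas MaxWeight has backlog $O(1/\epsilon)$. Every exponent between 1 and 2 occurs. Finally, among policies whose mean rates stay within $\kappa\le1$ of those of QPS, the least backlog at a corner has order $1/(\epsilon(\epsilon+\kappa))$.

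## I. Introduction

A base station that serves several users over a fading channel must divide the channel among their buffers in every slot. The first demand on its policy is throughput-optimality: the queues should be stable for all arrival rates in the interior of the ergodic rate region. Many policies meet this demand, and delay is the usual ground for choosing among them.

Zhou and Wunder [1] describe a policy by the weights of a weighted sum rate maximization and propose two conditions for throughput-optimality. The first asks that the normalized weights vary slowly when the queues are long. One of their main examples is QPS [2], also known as the minimum draining time policy [3], which they single out for its delay and fairness. Its weight vector is the normal of the rate region at the point where the ray through the queue vector meets the boundary.

At a corner this normal jumps, however long the queues are, so the first condition fails. The necessity argument in [1] sets corners aside. They are nevertheless typical of systems with finitely many channel states and rates, and QPS remains stable there. This suggests the question studied here: *how does the shape of the boundary determine the delay of QPS?*

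Sharp delay results for other policies mostly concern polyhedral regions and the scale $1/\epsilon$. Stolyar [4] and Eryilmaz and Srikant [5] analyze MaxWeight in the interior of a facet. At corners, Maguluri and Srikant [6] find its total mean backlog in a switch, and Hurtado-Lange and Maguluri [7] find certain linear combinations of the means in more general systems. Shah, Walton and Zhong [8] obtain explicit bounds of order $1/\epsilon$ for another policy. The order $1/\epsilon^2$ appears for frame-based scheduling [9] and for lingering in random access [10], where square-root fluctuations also waste service. For QPS we know of stability proofs and simulations [1]–[3], but of no heavy-traffic limit.

Under the assumptions of Section II we prove the following.

1. On every convex rate region, the backlog of QPS has an explicit asymptotic distribution. The traffic direction may vary with $\epsilon$.
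2. For a fixed direction, QPS has backlog $O(1/\epsilon)$ exactly when the boundary leaves its supporting hyperplane at most quadratically. At a corner the order is $1/\epsilon^2$.
3. The loss at a corner is shared by all nearly proportional policies. Rounding the region reduces it by the best possible order.

Section II gives the model. Section III states the limit law, and Section IV the necessity of the loss. Section V contains applications and Section VI concludes. The proofs are in the Appendix.

**Notations:** $|x|$ is the Euclidean norm, $[x]^+$ the componentwise positive part, and $\mathbb I\{\cdot\}$ an indicator. Positive constants $c,C$ may change from line to line and do not depend on $\epsilon$. We write $f\asymp g$ if $cg\le f\le Cg$.

## II. System Model

### A. Physical layer

There are $M$ users, and the channel states are i.i.d. over slots. In slot $n$ the scheduler sees the channel state and chooses a feasible rate vector $r(n)\in[0,C_r]^M$. It may randomize, and it may always lower a rate. The ergodic rate region $\mathcal C$ is the set of attainable mean rate vectors. It is convex, and we assume that it is compact with nonempty interior.

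Define
$$\mathcal N=\{\nu\ge0:\ \nu^Tr\le1\ \text{ for all } r\in\mathcal C\},\qquad T(x)=\max_{\nu\in\mathcal N}\nu^Tx\quad(x\in\mathbb R^M).$$
The function $T$ is convex, Lipschitz and positively homogeneous. For $q\ge0$ it is the fluid *draining time* $\min\{t:q\in t\mathcal C\}$, and $T(q)\asymp|q|$.

For a point $\theta>0$ with $T(\theta)=1$, let $\mathcal N(\theta)=\{\nu\in\mathcal N:\nu^T\theta=1\}$. We call $\theta$ a *corner* if $\mathcal N(\theta)$ has more than one element.

### B. MAC layer

The arrival vectors $a(n)\in[0,C_a]^M$ are i.i.d. with mean $\rho$. The vector $a(n)$ is independent of the past and of the channel state and decision in slot $n$. The queues start empty and follow
$$q(n+1)=[q(n)+a(n)-r(n)]^+=q(n)+a(n)-r(n)+z(n),$$
where $z(n)\ge0$ is the unused service. Let $\bar r(n)$ be the conditional mean of $r(n)$ given the slots before $n$.

**Definition 1.** QPS is any time-invariant policy, based on the current queue and channel states, with
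$$\bar r=q/T(q)\qquad\text{whenever }T(q)\ge1 .$$

### C. Heavy traffic

The channel, the QPS policy and $C_a$ are fixed. The arrival law depends on $\epsilon\to0$ as follows.

**(A)** We have $\rho=(1-\epsilon)\theta$ with $T(\theta)=1$. The point $\theta$ may depend on $\epsilon$ and tends to some $\theta_*>0$. The covariance of $a(n)$ tends to a positive definite matrix $\Sigma_a$.

**(B)** The covariance of $r(n)$ given $q(n)=q$ tends to a matrix $\Sigma_r$ as $T(q)\to\infty$ and $q/T(q)\to\theta_*$.

For a constant channel with time sharing inside the slot, (B) holds with $\Sigma_r=0$. It also holds whenever $\theta_*$ is an extreme point of $\mathcal C$. To see this, take two allocations $r,r'$ whose means tend to $\theta_*$, and put $d=\mathbb E\{(r-r')\mathbb I\{r_i>r_i'\}\}$. Exchanging the allocations on this event shows that $\mathbb Er'+d$ and $\mathbb Er-d$ lie in $\mathcal C$. Extremality forces $d\to0$. Hence $\mathbb E|r-r'|\to0$, and the covariances converge.

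By the *steady state* we mean the law of $q(n)$ with $n$ uniform on $\{N,\dots,2N-1\}$, where $N\ge\epsilon^{-10}$ is arbitrary. Our estimates are uniform in $N$. They therefore apply to the invariant law whenever the chain is positive Harris recurrent.

## III. The Heavy-Traffic Law

Suppose the draining time is close to $w$. Then QPS removes, on average, the fraction $1/w$ of every queue in each slot. The queue vector is thus an exponentially weighted sum of past inputs with window $w$, and its direction fluctuates by about $w^{-1/2}$. Since $T$ is convex, these fluctuations cost throughput.

To measure the cost, let $G$ be a centered Gaussian vector with covariance $\Sigma=\Sigma_a+\Sigma_r$, and define
$$L(w)=\mathbb E\,T\Big(\theta+\frac{G}{\sqrt{2w}}\Big)-1 .\tag{1}$$
Fix any $\nu\in\mathcal N(\theta)$ and put
$$\sigma^2=\nu^T\Sigma\nu,\qquad \ell(x)=T(x)-\nu^Tx\ge0 .$$
The function $t\mapsto\mathbb E\,\ell(\theta+tG)$ is convex and vanishes at $0$. It is positive for $t>0$ because $\ell(-\theta)=1$. Thus $L$ is continuous and strictly decreasing, and
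$$L(w)\le C/\sqrt w,\qquad L(bw)\le L(w)/\sqrt b\quad(b\ge1).\tag{2}$$
There is a unique $w_*$ with $L(w_*)=\epsilon$, and $w_*\le C\epsilon^{-2}$.

**Theorem 1.** *Assume (A) and (B). Let $D$ have density proportional to*
$$\exp\Big(\frac2{\sigma^2}\int_0^w\big(L(u)-\epsilon\big)\,du\Big),\qquad w>0 .\tag{3}$$
*The steady-state queue vector $q$ of QPS can be coupled with $D$ so that*
$$\mathbb E\,|q-D\theta|=o(\mathbb ED).$$
*Moreover $\mathbb ED\asymp w_*+1/\epsilon$. If $\epsilon w_*\to\infty$, then $D/w_*\to1$ in $L^1$.*

*Proof:* See Appendix A.

By Little's law, every user has mean delay asymptotic to $\mathbb ED$. For a fixed direction the law takes the following forms.

**Corollary 1.** *Assume (A) and (B) for all small $\epsilon$, with $\theta$ fixed.*

1. *In $L^1$,*
$$\epsilon^2q\to\frac{\omega^2}{2}\,\theta,\qquad \omega=\mathbb E\max_{\nu'\in\mathcal N(\theta)}\nu'^TG .$$
*The Gaussian width $\omega$ is positive exactly when $\theta$ is a corner.*
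2. *If $\ell(\theta+x)=\frac12x^THx+o(|x|^2)$, then $\epsilon q$ converges in law, and with its mean, to $Z\theta$. Here $Z$ is Gamma distributed with shape $1+\operatorname{tr}(H\Sigma)/(2\sigma^2)$ and scale $\sigma^2/2$. It is exponential when $H=0$.*
3. *If $\max_{|x|\le t}\ell(\theta+x)\asymp t^p$ as $t\to0$, where $1\le p\le2$, then $\mathbb E|q|\asymp\epsilon^{-2/p}$.*
4. *We have $\mathbb E|q|=O(1/\epsilon)$ if and only if $\ell(\theta+x)=O(|x|^2)$.*

*Proof:* See Appendix B.

The traffic need not point exactly at a corner to be affected by it. If $\theta_*$ is a corner of width $\omega$, then
$$\mathbb ET(\theta+tG)-1\ge\omega t-C|\theta-\theta_*| .$$
Hence $w_*\ge c(\epsilon+|\theta-\theta_*|)^{-2}$, and $\epsilon\,\mathbb E|q|\to\infty$ whenever $|\theta-\theta_*|=o(\sqrt\epsilon)$.

## IV. Necessity of the Loss at Corners

The usual quadratic drift argument gives MaxWeight a backlog $O(1/\epsilon)$ on every region. We now determine how far a policy must depart from QPS to approach this order.

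Call a policy *$\kappa$-proportional* if $|\bar r-q/T(q)|\le\kappa$ whenever $T(q)\ge1$. Such a policy may use the whole past and may know the arrival law. Its backlog is
$$\bar Q=\limsup_{N\to\infty}\frac1N\sum_{n<N}\mathbb E|q(n)| .$$

One such policy comes from rounding the region. Let $\tilde{\mathcal C}=\{x:(|x_1|,\dots,|x_M|)\in\mathcal C\}$. For $0<\gamma\le1$, let $\|\cdot\|_\gamma$ be the norm whose unit ball is the closed $\gamma$-neighborhood of $\tilde{\mathcal C}$.

*Rounded QPS of radius $\gamma$* takes as its mean rate $\bar r$ the point of $\tilde{\mathcal C}$ nearest to $x=q/\|q\|_\gamma$. By symmetry $0\le\bar r\le x$. This policy is a weighted sum rate maximization with the unit weight vector
$$\mu=(x-\bar r)/\gamma .\tag{4}$$
It does not use $\rho$. Its weights are Lipschitz in $x$ and vanish on empty queues, so it meets both conditions of [1].

**Theorem 2.** *The constants below do not depend on $\kappa$.*

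1. *Let $T(\rho)\le1-\epsilon$. QPS has $\bar Q\le C/\epsilon^2$. For $0<\kappa\le1$, rounded QPS of radius $c\kappa$ is $\kappa$-proportional and has $\bar Q\le C/(\kappa\epsilon)$.*
2. *Assume (A), with $\theta$ a fixed corner. For small $\epsilon$ and all $\kappa\in[0,1]$, every $\kappa$-proportional policy has*
$$\bar Q\ge\frac{c}{\epsilon(\epsilon+\kappa)} .$$

*Proof:* See Appendix C.

The order of the lower bound is attained by QPS when $\kappa\le\epsilon$, and by rounded QPS when $\kappa\ge\epsilon$.

## V. Applications

### A. A two-state fading channel

Let two users have peak rates $(2,1)$ or $(1,2)$ with equal probability, and let one user be served per slot. Symmetric traffic corresponds to the vertex $\theta=(1,1)$, where the stronger user is always served. The extreme normals are $(2/3,1/3)$ and $(1/3,2/3)$.

Suppose the two arrival streams are independent with limiting variance $v$. Then $G_1-G_2$ has variance $4+2v$, and $\omega=\frac16\mathbb E|G_1-G_2|$. Therefore
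$$\mathbb Eq_i\sim\frac{2+v}{18\pi\,\epsilon^2} .$$

### B. Intermediate exponents

For $1\le p\le2$, take the constant channel with
$$\mathcal C=\{r\ge0:(r_1+r_2)^p+|r_1-r_2|^p\le2^p\}.$$
At $\theta=(1,1)$, with $\nu=(1/2,1/2)$, we have $\ell(\theta+x)\asymp|x_1-x_2|^p$ for small $x$. The backlog has order $\epsilon^{-2/p}$, so every exponent in $[1,2]$ occurs.

### C. Input-queued switches

Let $\mathcal C$ be the set of doubly substochastic $k\times k$ matrices, with time sharing inside the slot. Let the arrivals be independent Bernoulli variables of mean $(1-\epsilon)/k$.

Here $\omega$ is the expected maximum of the $2k$ row and column sums of $G$. Each sum has variance $1-1/k$, and the row sums are independent. Thus $\omega^2/2\sim\log k$ as $k\to\infty$.

Taking $\epsilon\to0$ first and then $k\to\infty$, the mean delay of QPS is asymptotic to $(\log k)/\epsilon^2$. This is the order of the bound for frame-based scheduling in [9], although QPS uses no frames.

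### D. Policies that minimize the draining time

Consider a constant channel with $T(x+y)<T(x)+T(y)$ for all nonparallel $x,y\ge0$. Say that a policy drains optimally if $T([q-r]^+)=T(q)-1$ whenever $T(q)\ge1$. For such a policy put $r'=\min(q,r)$. Then
$$T(q)\le T(q-r')+T(r')\le T(q).$$
Equality forces $r'=q/T(q)$. By monotonicity $T=1$ on the segment from $r'$ to $r$, and strict convexity gives $r=r'$. So the policy is QPS.

Consequently, at a corner of such a region and under (A), *no policy both drains optimally and has backlog $o(\epsilon^{-2})$*. An example is the region given by $r_1^2+2r_2^2\le3$ and $2r_1^2+r_2^2\le3$, at $\theta=(1,1)$.

## VI. Conclusions

Under (A) and (B), the function $L$ in (1) determines the heavy-traffic delay of QPS on any convex rate region. A jump of the weight vector at a corner leaves QPS stable but raises its backlog from order $1/\epsilon$ to order $1/\epsilon^2$. Rounding the region by a fixed amount restores the order $1/\epsilon$. These comparisons are asymptotic and do not rank the policies at moderate load.

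## VII. Appendix

### A. Proof of Theorem 1

We show that the workload behaves like a one-dimensional diffusion with drift $L(w)-\epsilon$ and variance $\sigma^2$. We use exponential drift bounds as in Hajek [11], steady-state test functions as in [5], and Lindeberg's replacement method. An ordinary central limit theorem is not enough, because near a corner $L$ can be dominated by rare fluctuations. Lemma 4 uses convexity to handle them.

A quantity is *negligible*, written $\mathrm{negl}$, if it is $O(\epsilon^K)$ for every $K$. Put
$$\Lambda=\log(1/\epsilon),\qquad\delta=\epsilon^{1/10},\qquad X=\nu^Tq,\qquad W=T(q).$$
We write $\Delta$ for a one-slot increment. The increments of $X$ are bounded, and
$$\mathbb E\{\Delta X\mid\text{past}\}=\lambda-\epsilon,\qquad\lambda=(1-\nu^T\bar r)+\mathbb E\{\nu^Tz\mid\text{past}\}.\tag{5}$$
Both terms of $\lambda$ are nonnegative and bounded. Under QPS, $\lambda=\ell(q)/W$ if $W\ge1$ and all queues exceed $C_r$.

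**Lemma 1.** *Let $T(\rho)\le1-\epsilon$. Under rounded QPS of radius $\gamma$, and under QPS with $\gamma=c_0\epsilon$ for a small constant $c_0$,*
$$\mathbb E\{\Delta\|q\|_\gamma\mid q\}\le-c\epsilon+\frac{C}{\gamma\|q\|_\gamma}\qquad\text{if }T(q)\ge1 .\tag{6}$$
*Under QPS, for all $n$ and $t\ge0$,*
$$\Pr\{W(n)>C\epsilon^{-2}+t\}\le e^{-c\epsilon t}.\tag{7}$$

*Proof:* The set $\tilde{\mathcal C}$ contains a ball around $0$. Thus the norms $\|\cdot\|_\gamma$ are uniformly equivalent to $|\cdot|$, and
$$\|q\|_\gamma\le T(q)\le(1+C\gamma)\|q\|_\gamma\qquad(q\ge0).\tag{8}$$

Let $x=q/\|q\|_\gamma$, let $\mu$ be as in (4), and put $\hat\mu=\mu/(\mu^Tx)$. Then $\hat\mu^Ty\le\|y\|_\gamma$ for all $y$, with equality at $x$. The unit ball contains a Euclidean ball of radius $\gamma$ that touches its boundary at $x$. Hence $\|x+y\|_\gamma\le1+C|y|^2/\gamma$ when $\mu^Ty=0$.

For general $y$ put $s=\hat\mu^Ty$. If $|s|\le1/2$, apply this bound to
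$$x+y=(1+s)\Big(x+\frac{y-sx}{1+s}\Big).$$
If $|s|>1/2$, then $|y|\ge c$ and the Lipschitz bound suffices. After rescaling we obtain
$$\|q+y\|_\gamma\le\|q\|_\gamma+\hat\mu^Ty+\frac{C|y|^2}{\gamma\|q\|_\gamma}.$$

The norm is invariant under sign changes, so taking positive parts does not increase it. It remains to bound $\hat\mu^T(\rho-\bar r)$. Under rounded QPS, $\bar r$ maximizes $\hat\mu^Tr$ over $\tilde{\mathcal C}$, which gives the bound $-\epsilon\hat\mu^T\bar r\le-c\epsilon$. Under QPS, (8) gives the bound $(1-\epsilon)-(1-C\gamma)\le-\epsilon/2$. This proves (6).

Under QPS the drift is therefore at most $-c\epsilon$ above the level $B=C\epsilon^{-2}$. The jumps are bounded, so for $h=c_1\epsilon$ with $c_1$ small,
$$\mathbb Ee^{h\|q(n+1)\|_\gamma}\le(1-c\epsilon^2)\,\mathbb Ee^{h\|q(n)\|_\gamma}+Ce^{hB}.$$
Thus $\mathbb Ee^{h\|q(n)\|_\gamma}\le C\epsilon^{-2}e^{hB}$. Markov's inequality gives (7) after enlarging $C$. ∎

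**Lemma 2.** *Assume (A) and use any policy. Choose a slot uniformly from $N$ consecutive slots, at both ends of which $\mathbb E|q|\le\epsilon N$. Let $d=\nu$, or let $\theta$ be fixed and $d$ be the difference of two distinct fixed elements of $\mathcal N(\theta)$. Then for every interval $I$,*
$$\mathbb E|d^T(\rho-\bar r)|+\mathbb E|d^Tz|\le C\epsilon,\qquad\Pr\{d^Tq\in I\}\le C\epsilon(|I|+1).$$

*Proof:* Summing (5) over the slots gives $\mathbb E\lambda\le C\epsilon$ for each normal. This implies the first bound.

Let $K$ bound $|d^T(a-r)|$. Take a convex $f$ with $0\le f'\le1$ and $f''=1/(|I|+2K)$ on the $K$-neighborhood of $I$. Since $d^Ta$ has variance at least $c$, Taylor's formula and the first bound give
$$C\epsilon\ge\mathbb E\,\Delta f(d^Tq)\ge-C\epsilon+\frac{c\Pr\{d^Tq\in I\}}{|I|+2K}.\qquad∎$$

For the rest of this appendix section the policy is QPS. By (7), Lemma 2 applies to its steady state. The vectors
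$$\xi(m)=a(m)-\rho-r(m)+\bar r(m)$$
are bounded martingale differences.

**Lemma 3.** *Fix $n\ge\epsilon^{-10}$. There are variables $S(m)\ge1$ and an event $\mathcal E$ with $\Pr\{\mathcal E^c\}$ negligible, such that the following holds on $\mathcal E$ for $Y=q-S\rho$.*

*(a) We have $|Y(m)|\le C\Lambda\sqrt{S(m)}$ for $n-\epsilon^{-4}\le m\le n$.*

*(b) Let $\frac12\epsilon^{-1/2}\le w\le2\epsilon^{-3}$ and $k=\lceil\Lambda w\rceil$. Suppose that $X(n)$ or $X(n-k)$ lies in $[w/2,2w]$. Then any two of the numbers $S(m),X(m),W(m)$, $n-k\le m\le n$, have ratio at most $e^{\delta^2}$. In these slots $|q/W-\theta|\le\delta$, all queues exceed $C_r$, and*
$$Y(m+1)=(1-1/W(m))\,Y(m)+\xi(m).\tag{9}$$

*Proof:* Put $n_0=n-2\lceil\epsilon^{-4}\rceil$. Let $\mathcal E$ be the event that $W\le\epsilon^{-3}$ throughout $[n_0,n]$ and
$$\Big|\sum_{m=s}^{t-1}\xi(m)\Big|\le\Lambda\sqrt{t-s}\qquad(n_0\le s<t\le n).$$
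Its complement has negligible probability by (7), Azuma's inequality and a union bound.

Let $\beta=1-1/W$ if $W\ge1$, and $\beta=0$ otherwise. Then
$$q(m+1)=[\beta(m)q(m)+\rho+\xi(m)+e(m)]^+,$$
where $e(m)$ is bounded and vanishes unless $\beta(m)=0$. Define $S(n_0+1)=1$ and $S(m+1)=\beta(m)S(m)+1$.

Fix $m$ as in (a). Put $J=m-n_0$ and $P_j=\beta(m-1)\cdots\beta(m-j)$, with $P_0=1$. Then $S(m)=\sum_{j<J}P_j$. Unfolding the recursion gives
$$q_i(m)=\max\{A_0,\dots,A_{J-1},\,A_J+P_Jq_i(n_0)\},$$
$$A_l=\sum_{j<l}P_j\big(\rho_i+\xi_i(m-1-j)+e_i(m-1-j)\big).$$
At most one of the terms $P_je_i$ is nonzero. On $\mathcal E$ we also have $P_Jq_i(n_0)\le Ce^{-1/\epsilon}\epsilon^{-3}\le1$.

The $P_j$ are nonincreasing and $P_0=1$. Summation by parts therefore writes $\sum_{j<l}P_j\xi(m-1-j)$ as a convex combination of backward partial sums of $\xi$. The mean length of these sums is $\sum_{j<l}P_j\le S(m)$. By concavity of the square root, the combination has norm at most $\Lambda\sqrt{S(m)}$.

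Bounding every $A_l$ from above and $A_J$ from below gives
$$|q_i(m)-\rho_iS(m)|\le\Lambda\sqrt{S(m)}+C,$$
which proves (a).

Whenever $S\ge c\epsilon^{-1/2}$, part (a) shows that $X/S-1$, $W/S-1$ and $q/W-\theta$ are $O(\Lambda\epsilon^{1/4})$. The same then holds for $\Delta S=1-S/W$.

Under the hypothesis of (b), part (a) gives $S\asymp w$ at one end of the block. Induct from that end, using $S(m)\ge S(m+1)-1$ when going backward. The total change of $S$ is $O(\Lambda^2\epsilon^{1/4}w)=o(\delta^2w)$. Since $\theta_*>0$, all queues are large in the block and no service is unused. This gives (b). ∎

We next record two facts about a convex function $\varphi\ge0$ with $\varphi(0)=0$. With $\Phi(t)=\mathbb E\varphi(tG)$,
$$\Phi(t)/t\ \text{ is nondecreasing},\qquad\varphi(x)\le C|x|\,\Phi(1/2)\quad(|x|\le1).\tag{10}$$
The first is convexity. For the second, let $|x|=1$. Then $\varphi(x)$ is at most the average of $\varphi$ over the unit ball around $x$, where the density of $G/2$ is bounded below. Convexity extends the bound to $|x|<1$.

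**Lemma 4.** *Let $\varphi$ be as above and 1-Lipschitz. Let $U=\sum_j\alpha_j\xi_j$ be a finite sum, where the $\xi_j$ are bounded martingale differences whose conditional covariances tend uniformly to $\Sigma$. Suppose the $\alpha_j$ are deterministic, $|\alpha_j|\le C\epsilon^{1/4}$ and $\sum_j\alpha_j^2\to1$. Let $\varphi^+(x)$ and $\varphi^-(x)$ be the maximum and minimum of $\varphi$ on the ball of radius $\zeta$ around $x$, where $\zeta\to0$. Then for each fixed $\eta\in(0,1/2)$, uniformly in $\varphi$,*
$$\mathbb E\varphi^+(U)\le\Phi(1+\eta)+\mathrm{negl},\qquad\mathbb E\varphi^-(U)\ge\Phi(1-\eta)-\mathrm{negl}.$$

*Proof:* Fix a small $\tau>0$. For a convex 2-Lipschitz function $\psi$, put $F_v(x)=\mathbb E\psi(x+\sqrt v\,G)$. We first show that
$$F_{1-\tau}(0)-\mathrm{negl}\le\mathbb EF_{\tau^4}(U)\le F_{1+\tau}(0)+\mathrm{negl}.\tag{11}$$

For a unit vector $u$, the distribution $\partial_u^2\psi$ is a nonnegative measure. Integration by parts against a cutoff shows that its mass on each unit ball is at most $C$. The function $\partial_u^2F_v$ is the convolution of this measure with the density of $\sqrt v\,G$.

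Let $v,v'\in[\tau^4,2]$ and $|x-x'|+|v-v'|\le C\epsilon^{1/4}$. Within distance $\Lambda$ of $x$, the two Gaussian kernels have ratio $1+o(1)$. The remaining contributions are negligible. Thus
$$\partial_u^2F_{v'}(x')=(1+o(1))\,\partial_u^2F_v(x)+\mathrm{negl}.$$

Put $A=\operatorname{tr}(\Sigma\nabla^2F_v(x))\ge0$. Taylor's formula and the heat equation now give, for $0\le h\le2\alpha_j^2$,
$$\mathbb E\{F_v(x+\alpha_j\xi_j)\mid\text{past}\}-F_v(x)=\tfrac12\alpha_j^2\big((1+o(1))A+\mathrm{negl}\big),$$
$$F_{v+h}(x)-F_v(x)=\tfrac12h\big((1+o(1))A+\mathrm{negl}\big).$$
So the conditional expectation lies between $F_{v+(1-\tau/2)\alpha_j^2}(x)$ and $F_{v+(1+\tau/2)\alpha_j^2}(x)$, up to $\alpha_j^2\cdot\mathrm{negl}$. Remove the summands of $U$ one at a time, starting with the last. Since $F_v$ increases with $v$, this proves (11).

Let $|y|\le\zeta$. Convexity and (10) give
$$\varphi(x+y)\le\varphi\big(x/(1-\tau)\big)+C\zeta\,\Phi(1/2).$$
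Apply (11) to $\psi=\varphi(\cdot/(1-\tau))$, noting that $\psi\le F_{\tau^4}$ by Jensen's inequality. We get
$$\mathbb E\varphi^+(U)\le\Phi\Big(\frac{\sqrt{1+\tau}}{1-\tau}\Big)+o(1)\,\Phi(1/2)+\mathrm{negl}.$$

For the lower bound put $s=1-2\tau$ and $\psi=\varphi(s\,\cdot)$. The convex combination
$$s(x+\tau^2G)=s(x+y)+\tau(s\tau G)+\tau(-sy/\tau)$$
shows that $F_{\tau^4}(x)\le\varphi^-(x)+(\tau+o(1))\Phi(1/2)$. By (11),
$$\mathbb E\varphi^-(U)\ge\Phi\big(s\sqrt{1-\tau}\big)-(\tau+o(1))\,\Phi(1/2)-\mathrm{negl}.$$

For $\tau$ small in terms of $\eta$, the first fact in (10) absorbs the multiples of $\Phi(1/2)$ in both bounds. ∎

For a function $g\ge0$ on $(0,\infty)$, let $\overline g(x)$ and $\underline g(x)$ be its supremum and infimum on $[xe^{-3\delta},xe^{3\delta}]$.

**Lemma 5.** *Let $g$ be piecewise continuous, vanish below $\epsilon^{-1/2}$, and satisfy $0\le g(x)\le\epsilon^{-3}+x^2$. For each fixed $\eta\in(0,1)$, in steady state,*
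$$\mathbb E\{\underline g(X)L((1+\eta)X)\}-\mathrm{negl}\le\mathbb E\{g(X)\lambda\}\le\mathbb E\{\overline g(X)L((1-\eta)X)\}+\mathrm{negl}.$$

*Proof:* Fix $n\ge\epsilon^{-10}$. Take deterministic $w$ and $k$ as in Lemma 3(b), and put $I_t=[we^{-t},we^t]$. Define
$$\varphi(y)=\ell\Big(\theta+\frac y{\sqrt{2w}}\Big),\qquad U=\sqrt{\frac2w}\,\sum_{j<k}\Big(1-\frac1w\Big)^j\hat\xi(n-1-j).$$
Here $\hat\xi(m)=\xi(m)$ if $W(m)\ge\epsilon^{-1/4}$ and $|q(m)/W(m)-\theta|\le\delta$. Otherwise $\hat\xi(m)$ is an independent bounded centered vector with covariance $\Sigma$. By (A) and (B), Lemma 4 applies to $U$ conditionally on the slots before $n-k$. Also $\Phi(t)=L(w/t^2)$.

On $\mathcal E\cap\{X(n-k)\in I_{2\delta}\}$ we have $\hat\xi=\xi$ throughout the block, and (9) becomes
$$Y(m+1)=(1-1/w)Y(m)+\xi(m)+O(\delta\Lambda/\sqrt w).$$
Since $(1-1/w)^k\le\epsilon$, it follows that $\sqrt{2/w}\,Y(n)=U+O(\delta\Lambda)$.

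Write $q(n)=s\theta+Y(n)$, where $s=(1-\epsilon)S(n)=(1+O(\delta))w$. By homogeneity,
$$\lambda(n)=\frac s{W(n)}\,\ell\Big(\theta+\frac{Y(n)}s\Big)=(1+o(1))\,\varphi\big(U+O(\delta\Lambda)\big).$$

By Lemma 3(b), passing between $X(n)$ and $X(n-k)$ changes the index of $I_t$ by at most $\delta^2$. Pass to $X(n-k)$, apply Lemma 4, and pass back. The event $\mathcal E^c$ contributes a negligible amount, since $|U|\le C\sqrt w$. Uniformly in $n$ and $w$, we obtain
$$\mathbb E\{\lambda\,\mathbb I\{X\in I_\delta\}\}\le L((1-\eta/2)w)\Pr\{X\in I_{\delta+2\delta^2}\}+\mathrm{negl},$$
$$\mathbb E\{\lambda\,\mathbb I\{X\in I_\delta\}\}\ge L((1+\eta/2)w)\Pr\{X\in I_{\delta-2\delta^2}\}-\mathrm{negl}.$$

By (7) we may truncate $g$ at $x=\epsilon^{-3}$. Multiply the two bounds by $\sup_{I_\delta}g$ and $\inf_{I_\delta}g$ respectively, and integrate against $dw/(2\delta w)$. The resulting factors $1+O(\delta)$ are absorbed into the argument of $L$ by (2). Finally, average over $n$. ∎

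We now complete the proof in four steps. By (7), the steady-state mean of $\Delta f(X)$ is $O(\epsilon^4)$ whenever $|f(x)|\le C(\epsilon^{-6}+x^3)$.

**Step 1: the upper tail.** Fix $\eta\in(0,1)$. Put $x_0=\max\{(1+\eta)w_*,1/\epsilon\}$, $g(x)=((x-x_0)^+)^2$ and $R^2=\mathbb Eg(X)$. The test function $f=\frac13((x-x_0)^+)^3$ and (5) give
$$\epsilon R^2\le\mathbb E\{g(X)\lambda\}+C(R+1).$$

Apply Lemma 5 with $\eta/4$. On the support of $\overline g$, (2) gives $L((1-\eta/4)x)\le\epsilon/\sqrt{1+\eta/4}$. Also $\mathbb E\overline g(X)\le e^{6\delta}(R+3\delta x_0)^2$. Hence, for some $\chi<1$ depending only on $\eta$,
$$R^2\le\chi(R+3\delta x_0)^2+C(R+1)/\epsilon .$$
It follows that
$$R\le C_\eta(\delta x_0+1/\epsilon).\tag{12}$$

**Step 2: the lower tail.** Suppose that $x_1\le C\epsilon^{-2}$ and $L((1+\eta)x_1)\ge b\epsilon$ for a fixed $b>1$. The test function $f=\frac12((x_1-x)^+)^2$ gives
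$$\mathbb E\{(x_1-X)^+\lambda\}\le\epsilon\,\mathbb E(x_1-X)^++C.$$

Apply Lemma 5 to $g(x)=(x_1-x)^+\mathbb I\{x\ge\epsilon^{-1/2}\}$. Lemma 2 shows that $\Pr\{X<2\epsilon^{-1/2}\}\to0$. The left side above is therefore at least $b\epsilon\big(\mathbb E(x_1-X)^+-o(x_1)\big)-\mathrm{negl}$. So, with $C$ independent of $b$,
$$\mathbb E(x_1-X)^+\le\frac{C}{(b-1)\epsilon}+o(x_1).\tag{13}$$

It suffices to prove the theorem along subsequences on which $\sigma^2$ converges and $\epsilon w_*$ either tends to infinity or stays bounded.

**Step 3: the case $\epsilon w_*\to\infty$.** By (2), we may use (13) with $x_1=(1-\eta)w_*$. Since $\eta$ is arbitrary, (12) and (13) give $\mathbb E|X-w_*|=o(w_*)$.

The logarithmic derivative of (3) is at most $-c_\eta\epsilon$ above $(1+\eta)w_*$ and at least $c_\eta\epsilon$ below $(1-\eta)w_*$. Thus $\mathbb E|D-w_*|\le\eta w_*+C_\eta/\epsilon$. Hence $X/w_*$ and $D/w_*$ both tend to $1$ in $L^1$.

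**Step 4: the case of bounded $\epsilon w_*$.** By (12), $\epsilon X$ is bounded in $L^2$. Pass to a subsequence on which it converges in law to some $Z$.

By Helly's theorem we may also assume that the decreasing functions $\Psi_\epsilon(u)=L(u/\epsilon)/\epsilon$ converge pointwise to some $\Psi$ with values in $[0,\infty]$. By (2), $\Psi_\epsilon\le1/2$ beyond a fixed point. Let $u_0=\inf\{u:\Psi(u)<\infty\}$. On $(u_0,\infty)$ the function $\Psi$ is convex in $u^{-1/2}$. It is therefore continuous there, and the convergence is locally uniform.

If $0<u<u_0$, then (13) applies with $x_1=u/\epsilon$, a small $\eta$, and every $b$. Hence $Z\ge u_0$. By Lemma 2, $Z$ has no atoms.

Take $0\le g\in C_c^\infty(u_0,\infty)$ and $f(x)=\int_0^{\epsilon x}g$. Taylor's formula, divided by $\epsilon^2$, gives
$$\mathbb E\{g(\epsilon X)(\lambda/\epsilon-1)\}+\tfrac12\mathbb E\{g'(\epsilon X)(\Delta X)^2\}=o(1).$$
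By Lemma 3(b), (A) and (B), the conditional second moment of $\Delta X$ is $\sigma^2+o(1)$ on $\mathcal E\cap\{X\ge\epsilon^{-1/2}\}$. Apply Lemma 5 to the first term, and let $\epsilon\to0$ and then $\eta\to0$. This yields
$$\mathbb E\Big\{g(Z)(\Psi(Z)-1)+\frac{\sigma^2}2g'(Z)\Big\}=0 .$$

This identity is a first-order linear equation for the law of $Z$, in the sense of distributions on $(u_0,\infty)$. Fix $u_1>u_0$. Then $Z$ has density proportional to
$$\mathbb I\{u>u_0\}\exp\Big(\frac2{\sigma^2}\int_{u_1}^u(\Psi(s)-1)\,ds\Big).\tag{14}$$

The density of $\epsilon D$ is proportional to $\exp\big(\frac2{\sigma^2}\int_{u_1}^u(\Psi_\epsilon-1)\big)$. These functions converge to (14) for $u\ne u_0$ and are bounded by $Ce^{-cu}$. Thus $\epsilon X$ and $\epsilon D$ both converge to $Z$ in law and with their means, and $\mathbb EZ>0$. The quantile coupling gives $\mathbb E|X-D|=o(1/\epsilon)$.

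In both cases we have $\mathbb E|X-D|=o(\mathbb ED)$ and $\mathbb ED\asymp w_*+1/\epsilon$.

It remains to pass from $X$ to $q$. On $\mathcal E$, Lemma 3(a) gives $|q-X\theta|\le C\Lambda\sqrt S$ and $S\le C(X+\Lambda^2)$. Using (7) on $\mathcal E^c$, we conclude that
$$\mathbb E|q-X\theta|\le C\Lambda\sqrt{\mathbb EX}+C\Lambda^2=o(\mathbb ED).\qquad∎$$

### B. Proof of Corollary 1

Put $\Phi(t)=\mathbb E\ell(\theta+tG)$ and $t_*=(2w_*)^{-1/2}$. Then $\Phi(t_*)=\epsilon$ and $t_*\to0$.

For part 1, the derivative of $T$ at $\theta$ in the direction $G$ is $\max_{\nu'\in\mathcal N(\theta)}\nu'^TG$. Dominated convergence gives $\Phi(t)/t\to\omega$, and so
$$\epsilon^2w_*=\tfrac12\big(\Phi(t_*)/t_*\big)^2\to\omega^2/2 .$$
A single normal gives $\omega=0$. Two distinct normals give $\omega\ge\frac12\mathbb E|(\nu-\nu')^TG|>0$. Theorem 1 gives the claim in both cases.

For part 2, dominated convergence gives $\Phi(t)=\frac12t^2\operatorname{tr}(H\Sigma)+o(t^2)$. Thus $\epsilon w_*$ is bounded and $\Psi(u)=\operatorname{tr}(H\Sigma)/(4u)$. Then (14) is the stated Gamma density.

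For parts 3 and 4, apply (10) to $y\mapsto\ell(\theta+ty)$. This gives
$$\max_{|x|\le t}\ell(\theta+x)\le C\Phi(t).$$
Conversely, a local bound $\ell(\theta+x)\le C|x|^p$ with $p\ge1$ extends to all $x$, because $\ell$ is Lipschitz. It then gives $\Phi(t)\le Ct^p$. Both parts now follow from $\Phi(t_*)=\epsilon$ and $\mathbb E|q|\asymp t_*^{-2}+1/\epsilon$. ∎

### C. Proof of Theorem 2

For part 1, the jumps are bounded, so (6) gives at every state
$$\mathbb E\{\Delta\|q\|_\gamma^2\mid q\}\le-c\epsilon\|q\|_\gamma+C/\gamma .$$
Summing over slots gives $\bar Q\le C/(\gamma\epsilon)$. For QPS we have $\gamma=c_0\epsilon$. For rounded QPS, (4) and (8) give $|\bar r-q/T(q)|\le C\gamma$, so we may take $\gamma=c\kappa$.

For part 2 we may assume $\bar Q<\infty$. Then $\mathbb E|q(N)|\le\epsilon N$ for arbitrarily large $N$. For such an $N$, choose a slot uniformly from $\{0,\dots,N-1\}$. Let $d$ be the difference of two distinct elements of $\mathcal N(\theta)$, so that $d^T\rho=0$.

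By Lemma 2 and Markov's inequality, with probability at least $1/2$ we have both
$$|d^Tq|\ge c/\epsilon\qquad\text{and}\qquad|d^T\bar r|\le C\epsilon .$$
For small $\epsilon$ the first inequality implies $T(q)\ge1$. Since the policy is $\kappa$-proportional, the second gives $|d^Tq|/T(q)\le C(\epsilon+\kappa)$. Hence $T(q)\ge c/(\epsilon(\epsilon+\kappa))$ with probability at least $1/2$. Letting $N\to\infty$ along the chosen values proves the bound. ∎
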